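\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ces}{\mathrm{ces}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{sp}}

\title{On non-averaged performance of economic MPC without terminal conditions: which discounts are transient optimal?}
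\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Economic model predictive control can handle periodic operation without terminal conditions if the stage cost is weighted by a discount $\beta(k/N)$. We determine which piecewise $C^3$ discounts also give asymptotically optimal non-averaged performance, measured by the Ces\`aro cost over times comparable to the horizon $N$. We consider continuous problems with compact, control invariant constraints whose Ces\`aro value iteration converges uniformly. A discount works for all of them if and only if it is continuously differentiable with $\beta'(0)<0=\beta'(1)$. Thus $(1-k/N)^2$ works and $1-k/N$ does not. The optimal operation need not be unique or periodic, and the system may be stochastic. We prove the required convergence, without assuming dissipativity, for incrementally stabilizable systems with Lipschitz costs and for deterministic systems whose optimal operation is reachable and locally controllable. Finally, for possibly non-minimal periodic orbits with Lipschitz data, Lipschitz controllability and a polynomial dissipativity margin, a growing horizon gives a non-averaged bound over infinite time.
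\end{abstract}

\section{Introduction}

Averaged guarantees for Economic Model Predictive Control (EMPC) bound the long-run cost rate. They cannot detect a loss that is incurred only once, which is the purpose of non-averaged guarantees. For optimal steady states, these are available with terminal conditions \cite{GP15} and without them \cite{GS14}. For optimal periodic orbits, the plain scheme without terminal conditions can fail even on average \cite{MG16}. The linear discount $1-k/N$ repairs this \cite{S24}, and so does a large class of discounts $\beta(k/N)$ \cite{S24a}. All members of that class reach zero with nonzero slope, a condition introduced to simplify the proofs. Mair et al.\ \cite{M25} identified the linearly discounted cost as a Ces\`aro sum, proved that its optimal value converges for minimal optimal orbits, and suggested that the linearly discounted scheme is transient optimal. In \cite{M26}, the same authors proved a non-averaged closed-loop bound in terms of the Ces\`aro cost. That bound needs terminal conditions built around the optimal orbit, strict dissipativity, and minimality, i.e., that the orbit visits no state twice per period. A non-minimal orbit contains several cycles with the same average cost but possibly different Ces\`aro costs. Stabilizing it is then not enough, because the controller must also choose the right cycle.

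We show that a suitable discount makes this choice without any information about the optimal operation. Suppose that the problem is continuous, that its constraints are compact and control invariant, and that the optimal Ces\`aro costs converge uniformly to a function $V$. If $\beta$ is piecewise $C^3$ and continuously differentiable with $\beta'(0)<0=\beta'(1)$, then the closed-loop Ces\`aro cost over $K$ steps satisfies
\[
J^\cl_K(x,\mu_N)\le V(x)+\delta(N)\Big(\frac KN+\frac NK\Big),\qquad \delta(N)\to0 .
\]
Every other piecewise $C^3$ discount, including those admitted in \cite{S24a}, has a non-vanishing loss at $K=N$ for some deterministic problem of this class. The linear discount already fails for a non-minimal orbit with four states. We then extend the convergence theorem of \cite{M25} from minimal periodic orbits to arbitrary optimal operation, under controllability or stabilizability conditions. Under Lipschitz and polynomial growth conditions, we also recover the infinite-horizon bound of \cite{M26} without minimality and without terminal conditions, at the price of a horizon that grows with time.

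Several ideas come from outside EMPC. Our convergence proof adapts the argument of Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ} for vanishing exponential discounts. For finite Markov decision processes, convergence goes back to Hordijk and Tijms \cite{HT}, and the link between repeated averaging and refined optimality criteria is classical \cite{Vei,Sla}. Comparing different weightings by cutting trajectories into blocks is familiar from Tauberian theorems \cite{LS}. The main new ingredients are the closed-loop estimate in Lemma~\ref{lem:decrease} and the matching counterexamples.

\emph{Outline:} Section~\ref{sec:scheme} defines the scheme. Section~\ref{sec:perf} proves the performance bounds, and Section~\ref{sec:nec} shows that the condition on the discount is necessary. Section~\ref{sec:conv} verifies the convergence assumption, and Section~\ref{sec:concl} concludes.

\emph{Notation:} We write $\N=\{1,2,\dots\}$, and $\delta\in\mathcal L$ if $\delta$ is non-increasing with limit zero. For a bounded function $g$, we set $\|g\|_\infty=\sup|g|$, $\spn g=\sup g-\inf g$ and $g^\pm=\max\{\pm g,0\}$. The distance from $z$ to a set $S$ is $\|z\|_S$. The letter $C$ denotes constants that may change from line to line. They depend on the problem and the discount, but not on horizons or initial states.

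\section{EMPC scheme with discount}\label{sec:scheme}

We study the system
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k),d(k))
\end{equation}
with constraints $x(k)\in\X\subset\R^n$ and $u(k)\in\U\subset\R^{n_u}$ and stage cost $\ell:\X\times\U\to\R$. The disturbances $d(k)$ are independent and identically distributed. In the deterministic case we omit $d$, and all expectations can be dropped. Let
\[
\Z=\{(x,u)\in\X\times\U\mid f(x,u,d)\in\X\text{ almost surely}\},\qquad \U(x)=\{u\mid(x,u)\in\Z\}.
\]

\begin{assumption}[Continuity and compactness]\label{ass:cc}
The sets $\X$ and $\U$ are compact, $\ell$ is continuous, $f$ is continuous in $(x,u)$ and measurable in $d$, and $\U(x)\neq\emptyset$ for all $x\in\X$.
\end{assumption}

The set $\Z$ is then compact. For a bounded Borel function $g$ on $\X$, define
\[
Pg(x,u)=\E\, g(f(x,u,d)),\qquad Tg(x)=\inf_{u\in\U(x)}\big(\ell(x,u)+Pg(x,u)\big).
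\]
If $g$ is lower semicontinuous, then so are $Pg$ and $Tg$, and a Borel feedback law attains the infimum \cite[Prop.~7.33]{BS}. A \emph{policy} $\mathbf u$ is a sequence of Borel feedback laws with values in $\U(x)$. For a deterministic system with a given initial state, this amounts to a feasible input sequence. Given a policy and an initial state $x$, we abbreviate $\ell_k=\E\,\ell(x(k),u(k))$.

\begin{assumption}[Discount]\label{ass:beta}
The function $\beta:[0,\infty)\to[0,1]$ is continuous and non-increasing, with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. The interval $[0,1]$ is a finite union of closed intervals on each of which $\beta$ is $C^3$.
\end{assumption}

We call the endpoints of these intervals \emph{breakpoints}. A \emph{kink} is a point of $(0,1]$ at which $\beta'$ jumps. In particular, the linear discount has a kink at $1$. Define
\[
J^\beta_N(x,\mathbf u)=\sum_{k=0}^{N-1}\beta(k/N)\,\ell_k,\qquad V^\beta_N(x)=\min_{\mathbf u}J^\beta_N(x,\mathbf u).
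\]
By dynamic programming, one policy attains the minimum for all $x$. The EMPC feedback $\mu_N$ is any Borel map such that $\mu_N(x)$ is the first input of a policy that is optimal for $x$.

Following \cite{M25,M26}, we measure performance by the Ces\`aro cost
\[
J^\ces_K(x,\mathbf u)=\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)\ell_k,\qquad V^\ces_K(x)=\min_{\mathbf u}J^\ces_K(x,\mathbf u),
\]
which is the mean of the first $K$ partial sums. Its optimal value obeys the Ces\`aro value iteration $V^\ces_K=T(\frac{K-1}KV^\ces_{K-1})$ with $V^\ces_0=0$. We write $J^\cl_K$ for the Ces\`aro cost of the closed loop, and use the index $\infty$ for the limit superior of $J^\cl_K$ or $J^\ces_K$. The benchmark of \cite{M26} is $V^{\mathrm{uc}}_\infty(x)=\inf_{\mathbf u}J^\ces_\infty(x,\mathbf u)$.

To describe general optimal operation, call a probability measure $\pi$ on $\Z$ \emph{invariant} if $\int(Pg-g)\,d\pi=0$ for all continuous $g$, and hence for all bounded Borel $g$. Let $\ell^\star$ be the minimum of $\int\ell\,d\pi$ over invariant measures, and call the minimizers \emph{optimal}. Let $\Z^\star$ be the closure of the union of their supports, and let $\X^\star$ be its projection onto $\X$.

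The occupation measure of a $K$-step trajectory is the mean of the distributions of $(x(k),u(k))$ over $k<K$. By telescoping, every weak accumulation point of occupation measures with $K\to\infty$ is invariant. Thus no policy has an asymptotic average cost below $\ell^\star$, and the accumulation points are optimal whenever the average costs have limit superior at most $\ell^\star$. Adding a constant to $\ell$ does not affect $\mu_N$, so \emph{we normalize $\ell^\star=0$ throughout}.

\begin{assumption}[Convergence of the Ces\`aro value iteration]\label{ass:conv}
The functions $V^\ces_K$ converge uniformly on $\X$ to a function $V$.
\end{assumption}

Section~\ref{sec:conv} gives sufficient conditions. Since $V^\ces_K\le J^\ces_K$, we have $V\le V^{\mathrm{uc}}_\infty$. Hence $V(x)$ can be replaced by $V^{\mathrm{uc}}_\infty(x)$ on the right-hand side of each performance bound below.

\section{Performance guarantees}\label{sec:perf}

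In this section, Assumptions~\ref{ass:cc}--\ref{ass:conv} hold and the discount satisfies
\begin{equation}\label{eq:D}
\beta\text{ has no kink}\qquad\text{and}\qquad\beta'(0)<0 .
\end{equation}
Equivalently, $\beta$ is $C^1$ on $[0,1]$ with $\beta'(0)<0=\beta'(1)$. The simplest example is $\beta(\xi)=(1-\xi)^2$.

\subsection{Preliminary results}

The limit $V$ is bounded and lower semicontinuous, and $TV=V$. Put $B=\|V\|_\infty$ and
\[
r=\ell+PV-V\ge0 .
\]
The function $r$ is bounded, and it vanishes along a suitable Borel feedback law. Along any trajectory, write $r_k=\E\,r(x(k),u(k))$ and $v_k=\E\,V(x(k))$. Then $\ell_k=r_k+v_k-v_{k+1}$, so any weights $c_0,\dots,c_K$ with $c_K=0$ satisfy
\begin{equation}\label{eq:abel}
\sum_{k=0}^{K-1}c_k\ell_k=c_0v_0+\sum_{k=0}^{K-1}c_kr_k-\sum_{k=1}^K(c_{k-1}-c_k)v_k .
\end{equation}
In particular,
\begin{equation}\label{eq:cesrot}
J^\ces_K(x,\mathbf u)=V(x)+\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)r_k-\frac1K\sum_{k=1}^Kv_k .
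\end{equation}
The first sum measures the violation of the Bellman equation. The second records in which of the optimal regimes the trajectory settles. We have to control both.

Let $e(M)=\sup_{K\ge M}\|V^\ces_K-V\|_\infty$. The following lemma takes the place of a turnpike property.

\begin{lemma}[Blocks]\label{lem:blocks}
Let $M\in\N$.
\begin{enumerate}
\item[(i)] Every policy satisfies $\frac1M\sum_{k=m+1}^{m+M}v_k\le\sum_{k=m}^{m+M-1}r_k+e(M)$ for all $m\ge0$.
\item[(ii)] Some policy satisfies $\sum_{k=0}^{M-1}r_k\le4e(M)$ and $\frac1M\sum_{k=1}^Mv_k\ge-3e(M)$ for all initial states.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G_m=\sum_{j=0}^{M-1}(1-\frac jM)r_{m+j}-\frac1M\sum_{j=1}^Mv_{m+j}$. By \eqref{eq:cesrot}, we have $G_m\ge\E\,(V^\ces_M-V)(x(m))\ge-e(M)$, which gives (i). For a policy that attains $V^\ces_{2M}$, the same identity yields
\[
\sum_{k=0}^{M-1}r_k+G_0+G_M=2\big(V^\ces_{2M}(x)-V(x)\big)\le2e(M).
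\]
Hence $\sum_{k<M}r_k\le4e(M)$ and $G_0\le3e(M)$, which gives (ii).
\end{proof}

Define
\begin{equation}\label{eq:sigma}
\sigma(N)=\min_{M\in\{1,\dots,N\}}\Big(\frac MN+\frac NM\,e(M)\Big).
\end{equation}
Taking $M=\lceil\eps N\rceil$ for arbitrary $\eps\in(0,1)$ shows that $\sigma(N)\to0$. In the next two lemmas, $N$ is so large that $\sigma=\sigma(N)\le1$, the integer $M$ attains the minimum, and $h=M/N$. Thus $1/N\le h\le\sigma$ and $e(M)\le\sigma$. We also set
\[
b=-\beta',\qquad a=b(0),\qquad w_k=\beta(k/N),\qquad p_k=N(w_{k-1}-w_k).
\]
By \eqref{eq:D}, $b$ is Lipschitz on $[0,\infty)$ with some constant $L>0$. Minimizing $0\le\beta(\xi+t)\le\beta(\xi)-tb(\xi)+Lt^2/2$ over $t\ge0$ gives Glaeser's inequality
\begin{equation}\label{eq:glaeser}
0\le b\le\sqrt{2L\beta}.
\end{equation}

Extend policies arbitrarily beyond time $N$. Let $v(\xi)=v_{\lceil N\xi\rceil}$, and let $\bar v$ be obtained by averaging $v$ over each interval $I_j=(jh,(j+1)h]$. If $g$ vanishes on $(1,\infty)$ and has total variation $\operatorname{TV}(g)$, then
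\begin{equation}\label{eq:avg}
\Big|\int g\,(v-\bar v)\Big|\le2Bh\operatorname{TV}(g),
\end{equation}
because $v-\bar v$ has mean zero on each $I_j$. Moreover, \eqref{eq:abel} becomes
\begin{equation}\label{eq:Jrot}
J^\beta_N(x,\mathbf u)=V(x)+\sum_kw_kr_k-\int bv .
\end{equation}

\begin{lemma}[Optimal predictions]\label{lem:pred}
We have $\|V^\beta_N-V\|_\infty\le C\sigma$, and every policy that attains $V^\beta_N(x)$ satisfies
\[
\sum_k\sqrt{w_k}\,r_k\le C\sqrt\sigma,\qquad\int b\,|\bar v|\le C\sigma .
\]
\end{lemma}

\begin{proof}
Repeating the policy of Lemma~\ref{lem:blocks}(ii) every $M$ steps gives $\sum_kw_kr_k\le4e(M)\lceil N/M\rceil\le8\sigma$ and $\bar v\ge-3\sigma$. By \eqref{eq:avg} and \eqref{eq:Jrot},
\begin{equation}\label{eq:upper}
V^\beta_N\le V+C\sigma .
\end{equation}

Now consider an optimal policy and put $A=\sum_kw_kr_k$. Compare it with the policy that switches at time $k$ to a feedback with $r=0$. By \eqref{eq:Jrot},
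\[
\sum_{j\ge k}w_jr_j\le2Bw_k .
\]
For $s>0$, the indices with $4^{-i-1}s<w_k\le4^{-i}s$ therefore contribute at most $4B\,2^{-i}\sqrt s$ to $\sum_k\sqrt{w_k}\,r_k$. Summing over $i\ge0$ and adding the indices with $w_k>s$ gives
\begin{equation}\label{eq:dyadic}
\sum_k\sqrt{w_k}\,r_k\le A/\sqrt s+8B\sqrt s .
\end{equation}
Since $A\le2B$, the choice $s=1$ bounds this sum by $10B$.

On $I_j$ we have $b\le b((j+1)h)+Lh$, and \eqref{eq:glaeser} gives $b((j+1)h)\le\sqrt{2Lw_k}$ for $k\le(j+1)M$. At most $2/h$ of these intervals meet $[0,1]$. Lemma~\ref{lem:blocks}(i) and $\bar v^+\le B$ thus imply
\[
\int b\,\bar v^+\le h\sqrt{2L}\sum_k\sqrt{w_k}\,r_k+2\sqrt{2L}\,e(M)+2LBh\le C\sigma .
\]
By \eqref{eq:avg} and \eqref{eq:Jrot}, it follows that
\[
0\le A+\int b\,\bar v^-\le V^\beta_N(x)-V(x)+C\sigma .
\]
Together with \eqref{eq:upper}, this proves $|V^\beta_N(x)-V(x)|\le C\sigma$ and $A+\int b|\bar v|\le C\sigma$. Finally, take $s=\sigma$ in \eqref{eq:dyadic}.
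\end{proof}

The next lemma identifies the term of order $1/N$ in the usual decrease inequality. This term makes the closed loop choose the right regime.

\begin{lemma}[Refined decrease]\label{lem:decrease}
For all $x\in\X$ and $z=(x,\mu_N(x))$,
\begin{equation}\label{eq:decrease}
\ell(z)+PV^\beta_N(z)-V^\beta_N(x)\le\frac aN\,PV(z)+\frac{C\sqrt\sigma}N .
\end{equation}
\end{lemma}

\begin{proof}
Take an optimal policy with first input $\mu_N(x)$, and use its shift as a candidate at the successor state. This bounds the left-hand side of \eqref{eq:decrease} by $\frac1N\sum_{k=1}^Np_k\ell_k$. As in \eqref{eq:abel},
\begin{equation}\label{eq:three}
\sum_{k=1}^Np_k\ell_k=p_1v_1+\sum_{k=1}^Np_kr_k+\sum_{k=2}^{N+1}(p_k-p_{k-1})v_k .
\end{equation}
Here $v_1=PV(z)$. Since $p_k$ is the mean of $b$ over $[\frac{k-1}N,\frac kN]$, we have $|p_1-a|\le L/N$. It remains to bound both sums on the right by $C\sqrt\sigma$.

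By \eqref{eq:glaeser}, $p_k\le\sqrt{2Lw_{k-1}}$ and $\sqrt\beta$ is Lipschitz. Thus $\sqrt{w_{k-1}}\le C\sqrt{w_k}$ whenever $w_k\ge N^{-2}$. Over the remaining indices, the differences $\sqrt{w_{k-1}}-\sqrt{w_k}$ telescope to at most $C/N$. Since $r$ is bounded, Lemma~\ref{lem:pred} gives
\[
\sum_kp_kr_k\le C\sum_k\sqrt{w_k}\,r_k+C/N\le C\sqrt\sigma .
\]

Next, $N(p_k-p_{k-1})$ is a weighted mean of $b'$ over $[\frac{k-2}N,\frac kN]$, and $b'$ has bounded variation. The last sum in \eqref{eq:three} therefore differs from $\int b'v$ by at most $C/N$. By \eqref{eq:avg}, it differs from $\int b'\bar v$ by at most $C\sigma$. Put $t=\sqrt\sigma$. If $\xi\in[0,1]$ is farther than $t$ from all breakpoints, then
\[
0\le b(\xi\pm t)\le b(\xi)\pm tb'(\xi)+Ct^2,
\]
so $|b'(\xi)|\le b(\xi)/t+Ct$. The other points of $[0,1]$ have measure at most $Ct$. Lemma~\ref{lem:pred} now yields
\[
\int|b'||\bar v|\le\frac1t\int b|\bar v|+Ct\le C\sqrt\sigma .\qedhere
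\]
\end{proof}

\subsection{Non-averaged performance with a fixed horizon}

\begin{theorem}[Non-averaged performance]\label{thm:main}
Under Assumptions~\ref{ass:cc}--\ref{ass:conv} and condition \eqref{eq:D}, there is $\delta\in\mathcal L$ such that, for all $N,K\in\N$, all $x\in\X$ and every choice of $\mu_N$, the closed loop satisfies
\begin{align}
J^\cl_K(x,\mu_N)&\le V(x)+\delta(N)\Big(\frac KN+\frac NK\Big),\label{eq:main}\\
\sum_{k=0}^{K-1}\ell_k+\E\,V(x(K))&\le V(x)+\delta(N)\Big(1+\frac KN\Big).\label{eq:main2}
\end{align}
One can take $\delta(N)=C\sup_{N'\ge N}\sqrt{\sigma(N')}$. In particular, if $e(M)=O(M^{-\gamma})$ with $\gamma>0$, then $\delta(N)=O(N^{-\gamma/(4+2\gamma)})$.
\end{theorem}

\begin{proof}
From here on, $r_k$ and $v_k$ refer to the closed loop. Put $R_K=\sum_{k=0}^{K-1}r_k$ and $S_K=\sum_{k=1}^Kv_k$. Suppose first that $\sigma\le\min\{1,1/(2a)\}$. With $H=V^\beta_N-V$, inequality \eqref{eq:decrease} reads
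\[
r(z)\le H(x)-PH(z)+\frac aNPV(z)+\frac{C\sqrt\sigma}N .
\]
Summing along the closed loop and using $\|H\|_\infty\le C\sigma$, we obtain
\begin{equation}\label{eq:RS}
0\le R_K\le\frac aNS_K+C\sqrt\sigma\Big(1+\frac KN\Big).
\end{equation}
Since $a>0$, this bounds $S_K$ from below. On the other hand, Lemma~\ref{lem:blocks}(i) gives $S_K\le MR_K+Ke(M)+MB$. Inserting this into \eqref{eq:RS} and using $aM/N\le\frac12$ bounds $R_K$ from above. With $\delta$ as stated, the two bounds are
\begin{equation}\label{eq:both}
R_K\le\frac{\delta(N)}2\Big(1+\frac KN\Big),\qquad -S_K\le\frac{\delta(N)}2(N+K).
\end{equation}
The finitely many excluded $N$ are covered by enlarging $C$, because $r$ and $V$ are bounded.

The left-hand side of \eqref{eq:main2} equals $V(x)+R_K$. By \eqref{eq:cesrot}, $J^\cl_K\le V(x)+R_K-S_K/K$, and $2\le K/N+N/K$ gives \eqref{eq:main}. For the rate, take $M=\lceil N^{2/(2+\gamma)}\rceil$ in \eqref{eq:sigma}.
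\end{proof}

No controller has a Ces\`aro cost below $V(x)-e(K)$. Hence, for every $c>1$, the stationary feedback $\mu_N$ is asymptotically optimal simultaneously for all initial states and all $K\in[N/c,cN]$. Dividing \eqref{eq:main2} by $K$ also shows that its asymptotic average cost exceeds $\ell^\star$ by only $o(1/N)$.

\subsection{Infinite-horizon non-averaged performance}

The \emph{doubling scheme} with initial horizon $N$ applies $\mu_{N_j}$ for $N_j=2^jN$ steps, for $j=0,1,2,\dots$ in turn. Its horizon at time $k$ is at most $N+k$.

\begin{corollary}[Infinite-horizon performance]\label{cor:inf}
Let the assumptions of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item[(i)] The doubling scheme satisfies $J^\cl_\infty(x)\le V(x)+\sum_{j\ge0}\delta(2^jN)$. If $e(M)=O(M^{-\gamma})$ with $\gamma>0$, the sum is $O(N^{-\gamma/(4+2\gamma)})$.
\item[(ii)] If $\X$ and $\U$ are finite, then $J^\cl_\infty(x,\mu_N)=V^{\mathrm{uc}}_\infty(x)$ for all $x$ and all sufficiently large fixed $N$.
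\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:both}, stage $j$ adds at most $\delta(N_j)$ to $R_K$, and each initial part of it adds at most $\delta(N_j)N_j$ to $-S_K$. If $K$ lies in stage $j\ge1$, then $K\ge N_j/2$. Therefore $-S_K/K\le2\sum_{i\le j}2^{i-j}\delta(N_i)$, which tends to zero. Now use \eqref{eq:cesrot}.

(ii) There are finitely many feedback laws, so it suffices to consider a law $\mu$ that can occur as $\mu_N$ for infinitely many $N$. By \eqref{eq:main2} with $K=1$, we have $r(x,\mu(x))=0$ for all $x$. The Ces\`aro means of the powers of a stochastic matrix converge, so $J^\cl_K(x,\mu)$ converges by \eqref{eq:cesrot}. By \eqref{eq:main} with $K=N$, its limit is at most $V(x)\le V^{\mathrm{uc}}_\infty(x)$.
\end{proof}

\section{Necessity of the condition on the discount}\label{sec:nec}

By \eqref{eq:Jrot}, the choice between optimal regimes is governed by the weight $b=-\beta'$. If $b(0)=0$, the optimizer has almost no incentive to leave a bad regime in the first step. If $b$ jumps, the waiting effect of \cite[Example~4]{MG16} returns, now in the non-averaged cost.

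All problems in this section are deterministic and have a stage cost of the form $\ell(x,u)=\tilde\ell(x,u)+\lambda(f(x,u))-\lambda(x)$ with $\tilde\ell\ge0$ and $\ell^\star=0$. Keeping the notation $b$, $a$, $w_k$ and $p_k$ for a general discount, we have
\begin{equation}\label{eq:ex}
J^\beta_N(x,\mathbf u)=\sum_{k=0}^{N-1}w_k\tilde\ell(x(k),u(k))+\frac1N\sum_{k=1}^Np_k\lambda(x(k))-\lambda(x).
\end{equation}

\begin{example}[Linear discount]\label{ex:lin}
Consider four states $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ with $\lambda$-values $1,2,-2,2$ and $\tilde\ell=0$. The feasible transitions are those of the non-minimal periodic orbit
\[
\mathsf A\to\mathsf A\to\mathsf B\to\mathsf C\to\mathsf B\to\mathsf C\to\mathsf D\to\mathsf A .
\]
Strict dissipativity, local controllability and reachability hold trivially for this orbit. The linearly discounted scheme minimizes $\sum_{k=1}^N\lambda(x(k))$.

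Let $N$ be odd and $x(0)=\mathsf A$. Waiting once and then alternating between $\mathsf B$ and $\mathsf C$ gives the sum $1$. If instead $x(1)=\mathsf B$, cancel every $\mathsf C$ against the preceding $\mathsf B$. At least one state remains, all remaining values are positive, and the first remaining state is $\mathsf B$ or $\mathsf D$. The sum is thus at least $2$.

Hence, for every odd $N$, the closed loop stays at $\mathsf A$ forever and $J^\cl_K=0$ for all $K$. Alternating between $\mathsf B$ and $\mathsf C$ gives $J^\ces_\infty=-1$. In contrast, the discount $(1-\xi)^2$ is exactly optimal for large $N$, by Corollary~\ref{cor:inf}(ii) and Theorem~\ref{thm:conv} below.
\end{example}

\begin{definition}[Transient optimal discount]
A discount is \emph{transient optimal} if $J^\cl_N(x,\mu_N)-V^\ces_N(x)\to0$ for every problem satisfying Assumptions~\ref{ass:cc} and~\ref{ass:conv}, every $x\in\X$ and every choice of the feedback laws $\mu_N$.
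\end{definition}

\begin{theorem}[Characterization]\label{thm:char}
A discount satisfying Assumption~\ref{ass:beta} is transient optimal if and only if it satisfies \eqref{eq:D}. If it violates \eqref{eq:D}, there is a deterministic problem on which it fails for every choice of the $\mu_N$.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:main} with $K=N$. For necessity, we distinguish two cases.

\emph{Case 1: $\beta'(0)=0$.} Let $\X=\U=[0,1]\times\{0,1\}$ and $f(x,u)=u$. Write $x=(y,s)$ and $u=(y',s')$, and set
\[
\varphi(y)=y-y^3/3,\qquad\lambda(x)=s,\qquad\tilde\ell(x,u)=(2-s')y^3+7|y'-\varphi(y)| .
\]
Assumption~\ref{ass:conv} holds by Proposition~\ref{prop:suff}(a) below.

We first show that every optimal first input has $y'=\varphi(y)$. Given a predicted sequence $y_k$, define $\hat y_1=\varphi(y_0)$, and let $\hat y_{k+1}$ be the projection of $\varphi(\hat y_k)+y_{k+1}-\varphi(y_k)$ onto $[0,1]$. This does not increase any later penalty $|y_{k+1}-\varphi(y_k)|$. Since $\varphi$ is increasing,
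\[
|\hat y_{k+1}-y_{k+1}|\le|\varphi(\hat y_k)-\varphi(y_k)|=|\hat y_k-y_k|-\tfrac13|\hat y_k^3-y_k^3| .
\]
The cubic terms therefore increase by at most $6|\hat y_1-y_1|$ in total, while the first penalty drops by $7|\hat y_1-y_1|$. This proves the claim.

In \eqref{eq:ex}, the first input $s'$ has the coefficient $1-w_1-y^3$. Thus $s'=1$ whenever $y^3>1-w_1$. Start at $x=(1,1)$. Since $\varphi(y)^{-2}\le y^{-2}+2$, the closed loop has $y_k\ge(1+2k)^{-1/2}$. Moreover, $\beta'(0)=0$ gives $1-w_1\le C/N^2$. For large $N$, the closed loop therefore keeps $s=1$ up to time $N$, and
\[
J^\cl_N(x,\mu_N)=\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)y_k^3\ \longrightarrow\ \sum_{k\ge0}3(y_k-y_{k+1})=3 .
\]
Following the same $y_k$ with $s'=0$ from time $m$ on gives $J^\ces_\infty=2+3y_m$. As $y_m\to0$, we conclude that $V(x)\le2$.

\emph{Case 2: $\beta$ has a kink.} Let $b$ jump by $\Delta_j\ne0$ at the finitely many kinks $\xi_j$. For an integer $q\ge2$, put $\omega=\exp(2\pi\mathrm i/q)$ and
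\[
F_N=\sum_{k\ge1}(p_{k+1}-p_k)\,\omega^k .
\]
Let $\Lambda$ be the piecewise linear interpolant of $k\mapsto\omega^k$. It is periodic with mean zero. We have $p_{k+1}-p_k=\int(1-|N\xi-k|)^+\,db(\xi)$. By the Riemann--Lebesgue lemma, the contribution of the absolutely continuous part of $db$ to $F_N$ vanishes as $N\to\infty$. Hence
\[
F_N=\sum_j\Delta_j\Lambda(N\xi_j)+o(1).
\]
The mean square over $N\in\N$ of $\sum_j\Delta_j\exp(2\pi\mathrm iN\xi_j/q)$ equals $\sum_j\Delta_j^2$, because the numbers $\xi_j/q$ are distinct modulo one. Also, $\sup_t|\Lambda(t)-\exp(2\pi\mathrm it/q)|\to0$ as $q\to\infty$. We can thus fix $q$ such that the bounded sequence $F_N$ has an accumulation point $F\ne0$. Set $\zeta=1/((1-\bar\omega)F)$ and $\eps=1/(1+a)$.

Consider the states $\circ,0,\dots,q-1$. At $\circ$, one may stay or move to $0$. Every other state $m$ moves to $m+1$ modulo $q$. Let
\[
\tilde\ell=0,\qquad\lambda(\circ)=\eps,\qquad\lambda(m)=\operatorname{Re}\big[\zeta(\omega^m-\omega^{m+1})\big].
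\]
The state space is finite and the $V^\ces_K$ are bounded, so Assumption~\ref{ass:conv} holds by Theorem~\ref{thm:conv}. If one stays at $\circ$ for $j$ steps and then leaves, summation by parts gives
\[
Q_j:=\sum_{k=1}^Np_k\lambda(x(k))=\eps\sum_{k=1}^jp_k+\operatorname{Re}\Big[\zeta p_{j+1}+\zeta\sum_{k>j}(p_{k+1}-p_k)\omega^{k-j}\Big].
\]
Since $p_1,p_2\to a$, we obtain
\[
Q_0-Q_1=\operatorname{Re}[\zeta(1-\bar\omega)F_N]-\eps a+o(1).
\]
Along a subsequence, this tends to $1-\eps a>0$. For infinitely many $N$, leaving immediately is thus strictly suboptimal, and the closed loop stays at $\circ$ forever. It has $J^\cl_K=0$ for all $K$. However, $\lambda$ has mean zero on the cycle, so $V(\circ)\le-\eps$.
\end{proof}

The dependence on $K$ in \eqref{eq:main} cannot simply be dropped at either end. For $f(x,u)=u$ on $[-1,1]$ with $\tilde\ell=u^2$ and $\lambda(x)=x$, the feedback is $\mu_N\equiv-(1-w_1)/2$. Under \eqref{eq:D} this is nonzero, so $J^\cl_K\to\infty$ for each fixed $N$. In the problem of Case~1, every discount gives $\lim_{K\to\infty}\lim_{N\to\infty}J^\cl_K=3>V(x)$. Hence the term $\delta(N)N/K$ cannot be replaced by an $\mathcal L$-function of $K$ alone.

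\section{Convergence of the Ces\`aro value iteration}\label{sec:conv}

\subsection{General optimal operation}

The bound on the value functions in \cite{M26} is a continuity requirement at the optimal orbit, uniform in the horizon. A requirement of the same kind at $\X^\star$ suffices for Assumption~\ref{ass:conv}. In this section and the Appendix, we write $V_N$ for $V^\ces_N$.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass:cc} hold and let $\sup_N\spn V_N<\infty$. Suppose that for all $y\in\X^\star$ and $\eps>0$ there are a neighborhood $O$ of $y$ in $\X$ and $N_0\in\N$ such that
\begin{equation}\label{eq:equi}
|V_N(x)-V_N(y)|\le\eps\qquad\text{for all }x\in O,\ N\ge N_0 .
\end{equation}
Then Assumption~\ref{ass:conv} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reg} in the Appendix, the $V_N$ are uniformly bounded, $\eta_N:=\|TV_N-V_N\|_\infty\to0$, and $\int V_N\,d\pi\le0$ for every optimal $\pi$.

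\emph{Convergence on $\X^\star$.} By \eqref{eq:equi} and a diagonal argument, each subsequence has a further subsequence $V_{N_j}$ that converges at every point of $\X^\star$. Put $W=\limsup_jV_{N_j}$ on $\X$. This function is bounded, Borel, and continuous at each point of $\X^\star$. Fatou's lemma gives $\rho:=\ell+PW-W\ge0$, and dominated convergence gives $\int W\,d\pi\le0$ for every optimal $\pi$.

Along a policy that attains $V_N(x)$, the computation behind \eqref{eq:cesrot} yields
\[
V_N(x)=W(x)+\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)\rho_k-\frac1N\sum_{k=1}^N\E\,W(x(k)),
\]
where $\rho_k=\E\,\rho(x(k),u(k))$. The first sum is therefore bounded. Treating the last $\lceil\sqrt N\rceil$ indices separately gives $\sum_{k<N}\rho_k\le C\sqrt N$. Thus the average costs tend to zero, and the occupation measures accumulate only at optimal measures. As $W$ is continuous almost everywhere with respect to each of these,
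\[
\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\E\,W(x(k))\le0 .
\]
Hence $\liminf_NV_N(x)\ge W(x)$. For $y\in\X^\star$, the subsequence can be chosen such that $W(y)=\limsup_NV_N(y)$, so $V_N(y)$ converges.

\emph{Uniform convergence on $\X$.} Take any $N_j,N'_j\to\infty$ and $x_j\in\X$. Put $D_j=V_{N'_j}-V_{N_j}$ and $\eps_j=\eta_{N_j}+\eta_{N'_j}$. Along a feedback that attains $TV_{N_j}$, we have
\[
\ell+PV_{N_j}\le V_{N_j}+\eps_j,\qquad D_j\le PD_j+\eps_j .
\]
Choose $K_j\to\infty$ with $K_j\eps_j\to0$, and let $\pi_j$ be the $K_j$-step occupation measure of this feedback from $x_j$. By the first inequality, the $\pi_j$ accumulate only at optimal measures. By the second,
\[
D_j(x_j)\le\int D_j\,d\pi_j+K_j\eps_j .
\]
Given $\eps>0$, convergence on $\X^\star$, \eqref{eq:equi} and compactness provide a neighborhood of $\X^\star$ on which $|D_j|\le\eps$ for large $j$. Its $\pi_j$-mass tends to one. Thus $\limsup_jD_j(x_j)\le0$, and the sequence $V_N$ is uniformly Cauchy.
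\end{proof}

We call a deterministic system \emph{locally controllable along $\Z^\star$} if there is $\nu\in\N$ with the following property. For every $\eps>0$ there is $\tau>0$ such that, for each $\nu$-step trajectory in $\Z^\star$, any two states of $\X$ within $\tau$ of its initial and final state, respectively, are joined by a feasible $\nu$-step trajectory that is $\eps$-close to it in state and input.

\begin{proposition}[Sufficient conditions]\label{prop:suff}
Under Assumption~\ref{ass:cc}, each of the following implies Assumption~\ref{ass:conv}.
\begin{enumerate}
\item[(a)] The cost $\ell$ is Lipschitz and the system is incrementally stabilizable in the following sense. For some norm and constants $c\ge0$ and $\kappa<1$, every $(y,u)\in\Z$ and $x\in\X$ admit $u'\in\U(x)$ with $\|u'-u\|\le c\|x-y\|$ and $\E\|f(x,u',d)-f(y,u,d)\|\le\kappa\|x-y\|$.
\item[(b)] The system is deterministic and locally controllable along $\Z^\star$, and $\X^\star$ can be reached from every state in a bounded number of steps.
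\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $g$ is Lipschitz with constant $L_g$, then $Tg$ is Lipschitz with constant $C+\kappa L_g$. So the $V_N$ have a common Lipschitz constant, and Theorem~\ref{thm:conv} applies.

(b) We first prove the following property.
\begin{quote}
$(*)$ For all $y\in\X^\star$ and $\eps>0$, there are an open neighborhood $O$ of $y$ in $\X$ and $m\in\N$ such that any two states in $O$ are joined by a feasible trajectory of length between $1$ and $m$ and total cost at most $\eps$.
\end{quote}
Let $O$ be a small open ball around $y$. It has positive mass under some optimal $\pi$. Disintegrating $\pi$ with respect to the state gives a stationary feasible process with marginal $\pi$. By Birkhoff's ergodic theorem, its average cost exists almost surely. This average is nonnegative and has mean zero, so it is zero. With positive probability, the process also visits $O$ with positive frequency. Cut such a sample path at every $2\nu$-th visit. The number of pieces grows linearly in time, so one piece has cost at most $\eps/2$. If $O$ is small enough, we can alter its first and last $\nu$ steps to match any two states in $O$, at an extra cost of at most $\eps/2$. This proves $(*)$.

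Cover $\X^\star$ by finitely many such sets $O_i$ with $\eps=1$. Periodic trajectories have nonnegative cost, so any trajectory between two states of the same $O_i$ costs at least $-1$. Trajectories that avoid all $O_i$ cost at least $-C$. Otherwise, their occupation measures would accumulate at an optimal measure supported outside $\Z^\star$. Now split an arbitrary trajectory at its first visit to some $O_i$ and its last visit to that same set, take one more step, and repeat. This gives a bounded number of pieces, so every trajectory costs at least $-C$.

From any state, move to some $y\in\X^\star$ and concatenate loops at $y$ with costs at most $2^{-j}$, $j\in\N$. The partial sums are bounded above at the ends of the loops. By the lower bound just proved, they are bounded above at all times. Thus $\sup_N\|V_N\|_\infty<\infty$. Lemma~\ref{lem:reg} and $(*)$ now give $|V_N(x)-V_N(y)|\le\eps+m\eta_N$ on $O$, and Theorem~\ref{thm:conv} applies.
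\end{proof}

Condition (a) allows finite input sets and saturated inputs. The proof of (b) uses local controllability only through $(*)$. Under the hypotheses of the convergence theorem in \cite{M25}, we have $(*)$ directly: states near a point of the optimal orbit are joined by trajectories that stay near the orbit, where the rotated cost is small, and the storage function is continuous. That theorem therefore holds without minimality, and its convergence is uniform.

\subsection{Non-minimal periodic orbits}

For periodic operation we obtain a rate, and with it an infinite-horizon bound. We identify a periodic orbit $\varPi$ with the finite set of its state-input pairs. Its set of states is $\varPi_\X$, and its average cost is $\ell_\varPi$.

\begin{theorem}[Periodic operation]\label{thm:per}
Let the system be deterministic, let Assumption~\ref{ass:cc} hold with Lipschitz $f$ and $\ell$, and let $\varPi$ be a feasible, possibly non-minimal periodic orbit. Suppose that there are a Lipschitz function $\lambda$ and constants $c_1,c_2>0$, $\theta\ge1$ and $\nu\in\N$ such that
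\[
\tilde\ell(x,u):=\ell(x,u)-\ell_\varPi+\lambda(x)-\lambda(f(x,u))\ge c_1\|(x,u)\|_\varPi^\theta\qquad\text{on }\Z,
\]
and every $x\in\X$ can be steered to $\varPi_\X$ in at most $\nu$ steps with total rotated cost $\sum\tilde\ell\le c_2\|x\|_{\varPi_\X}$. Then Assumption~\ref{ass:conv} holds with $e(N)=O(N^{-1/(2\theta)})$. If the discount satisfies Assumption~\ref{ass:beta} and \eqref{eq:D}, the doubling scheme achieves
\[
J^\cl_\infty(x)\le V^{\mathrm{uc}}_\infty(x)+CN^{-1/(8\theta+2)}\qquad\text{for all }x\in\X,\ N\in\N,
\]
and its closed loop satisfies $\|(x(k),u(k))\|_\varPi\to0$.
\end{theorem}

\begin{proof}
Dissipativity gives $\ell_\varPi=\ell^\star=0$ and $\tilde\ell=0$ on $\varPi$. View $\varPi$ as a directed graph on $\varPi_\X$, and let $\lambda_*$ be the smallest mean of $\lambda$ over its cycles. Let $\tilde V(x)\le C$ be the infimal rotated cost of reaching $\varPi_\X$ from $x$. We claim that
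\begin{equation}\label{eq:rate}
\|V_N-(\tilde V-\lambda+\lambda_*)\|_\infty\le C\eps_N,\qquad\eps_N=N^{-1/(2\theta)} .
\end{equation}
It suffices to treat large $N$. We use \eqref{eq:ex} with the linear discount and put $m=\lceil\sqrt N\rceil$. If the first $m$ steps of a trajectory have rotated cost at most $C$, one of their states is within $C\eps_N$ of $\varPi_\X$. Cutting there, we can reach $\varPi_\X$ by time $m+\nu$ at an extra rotated cost of at most $C\eps_N$.

For the upper bound, apply this to a nearly optimal trajectory for $\tilde V(x)$, continued along $\varPi$. Then follow $\varPi$ to a cycle with mean $\lambda_*$ and remain on it. Since $m/N\le C\eps_N$, this gives the upper bound in \eqref{eq:rate}.

Consequently, a trajectory that attains $V_N(x)$ satisfies $\sum_{k<N}(1-\frac kN)\tilde\ell_k\le C$. The cutting argument gives
\[
\sum_{k<N}\Big(1-\frac kN\Big)\tilde\ell_k\ge\Big(1-\frac mN\Big)\sum_{k<m}\tilde\ell_k\ge\tilde V(x)-C\eps_N .
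\]
Treating the last $m$ steps separately also gives $\sum_{k<N}\tilde\ell_k\le C\sqrt N$. By Jensen's inequality, the mean distance of the trajectory to $\varPi$ is at most $C\eps_N$. The edge weights $\lambda(f(x,u))-\lambda_*$ have no negative cycle on $\varPi$. Hence shortest-path distances provide $\psi:\varPi_\X\to\R$ with
\[
\lambda(f(x,u))-\lambda_*+\psi(x)-\psi(f(x,u))\ge0\qquad\text{on }\varPi .
\]
After a Lipschitz extension of $\psi$, the left-hand side is at least $-C\|(x,u)\|_\varPi$ on $\Z$. Summing along the trajectory gives $\frac1N\sum_{k=1}^N\lambda(x(k))\ge\lambda_*-C\eps_N$, which completes the proof of \eqref{eq:rate}.

The performance bound is Corollary~\ref{cor:inf}(i) with $\gamma=1/(2\theta)$. Since $\lambda$ is bounded, it implies that the rotated costs of the closed loop are summable. Hence the distance to $\varPi$ tends to zero.
\end{proof}

\section{Conclusion}\label{sec:concl}

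Among piecewise $C^3$ discounts, exactly those without kinks and with negative initial slope are transient optimal for all problems satisfying Assumptions~\ref{ass:cc} and~\ref{ass:conv}. In particular, squaring the linear discount gives a non-averaged guarantee that needs no terminal conditions, no periodicity and no knowledge of the optimal operation. The characterization concerns this whole class of problems, and other discounts may suffice on smaller classes such as minimal orbits. With a fixed horizon, Ces\`aro optimality is guaranteed over times comparable to the horizon. Over infinite time, we obtained it for finite systems and, with a growing horizon, whenever the value iteration converges at a polynomial rate. We do not claim that the exponents are sharp.

\section*{Appendix}

After rescaling, the Ces\`aro value iteration is a Halpern iteration for $T$. The first step below is the standard asymptotic regularity argument for such iterations, cf.\ \cite{LR}.

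\begin{lemma}[Approximate Bellman equation]\label{lem:reg}
Let Assumption~\ref{ass:cc} hold and let $\spn V_N\le B_0$ for all $N$. Then $\|TV_N-V_N\|_\infty\to0$, $\|V_N\|_\infty\le B_0$, and $\int V_N\,d\pi\le0$ for every optimal $\pi$.
\end{lemma}

\begin{proof}
The operator $T$ is monotone and commutes with the addition of constants, so it is nonexpansive with respect to $\spn$. For $s_N=\spn(V_{N+1}-V_N)$, the recursion gives
\[
(N+1)s_N\le Ns_{N-1}+B_0/N .
\]
Thus $s_N=O(\log N/N)$. As $\spn(TV_N-V_{N+1})\le B_0/(N+1)$, we obtain $\spn(TV_N-V_N)\to0$.

Integrating $TV_N-V_N\le\ell+PV_N-V_N$ against an optimal measure gives $\inf(TV_N-V_N)\le0$. We also have $\sup(TV_N-V_N)\ge0$, since otherwise a feedback attaining $TV_N$ would have negative average cost. This proves the first claim.

For optimal $\pi$, the recursion gives $\int V_N\,d\pi\le\frac{N-1}N\int V_{N-1}\,d\pi$. By induction, $\int V_N\,d\pi\le0$, and hence $V_N\le B_0$.

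Finally, $g=\limsup_N(V_N-\inf V_N)$ satisfies $0\le g\le B_0$. The first claim and Fatou's lemma give $g\le\ell+Pg$. All partial sums $\sum_{k<K}\ell_k$ are therefore at least $-B_0$, and so $V_N\ge-B_0$.
\end{proof}

\end{document}
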